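# The Calculus of Actions Is Complete in the Presence of Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The three rules of the calculus of actions are known to be complete for acyclic causal graphs. With σ-separation in place of $d$-separation, they are known to be sound for graphs with feedback. We prove that they are complete there as well. Given any graph with directed cycles and hidden common causes, and any family of fully recorded experiments, the quantity $P(y|do(x),w)$ is identifiable if and only if the rules derive it. A graphical test decides the matter in polynomial time. We also show that every graph has a model in which each instance of a rule holds exactly when its separation condition does. Both results rest on one construction: a feedback loop can act as a hidden common cause while the signals that circulate in it look like independent noise.

## 1 INTRODUCTION

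Many systems on which we wish to act contain feedback. Prices and demand adjust to each other, as do a hormone and the substance it regulates. An analyst who fails to derive the effect of an action in such a system needs to know whether the data are insufficient or the rules of inference are too weak.

For acyclic graphs the answer is known. Pearl [1994, Theorem 3.1] gave three sound rules for transforming sentences about actions and observations, and raised the possibility that they are complete. Building on Tian & Pearl [2002], Huang & Valtorta [2006] and Shpitser & Pearl [2006a, 2006b] proved completeness for passive data. The result was extended to arbitrary families of experiments [Lee et al. 2019, Kivva et al. 2022] and to conditional effects given such families [Lee et al. 2020, Kivva et al. 2023]. It fails when the inputs are arbitrary marginal distributions [Kivva et al. 2026].

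For graphs with cycles, Spirtes [1995] showed that $d$-separation can fail, because the equilibrium density contains a Jacobian that need not factorize. Forré & Mooij [2017] introduced σ-separation to replace it. In the work closest to ours, Forré & Mooij [2019] proved the three rules in this form, gave a sound identification algorithm, and left completeness open. Ferreira & Assaad [2025] studied these rules for graphs on clusters of variables, where they compare a cluster graph with its possible refinements.

The difficulty lies in building counterexamples. The algorithm of Forré and Mooij treats the members of a loop as if they had a hidden common cause. But a loop comes with no such cause. Its members may have independent disturbances, and whatever one member sends to the next appears in the data. The acyclic counterexamples depend on shared information that stays hidden, so they do not carry over directly.

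We show that the Jacobian can supply this hidden information. If two mechanisms on a loop choose their slopes independently at random, the slopes *at the equilibrium point* can be correlated. The loop can be designed so that its recorded values reveal nothing about those slopes.

This gives completeness for all graphs, conditional effects and arbitrary families of experiments (Theorem 3.2). It also shows that none of the three separation conditions can be relaxed (Theorem 3.3).

## 2 CAUSAL NETWORKS WITH FEEDBACK: A REVIEW

Let $G$ be a graph on a finite set $V$, with arrows $i\to j$ and bidirected edges $i\leftrightarrow j$ between distinct nodes. Directed cycles are allowed. A *model* of $G$ consists of measurable equations

$$v_i=f_i(\mathbf{pa}_i,\epsilon_i),\qquad i\in V. \tag{1}$$

Each $\epsilon_i$ is a subfamily of a finite family of independent disturbances with values in standard Borel spaces. Two equations may share a disturbance only if $i\leftrightarrow j$.

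Following Bongers et al. [2021], we call a model *simple* if every subsystem is uniquely solvable. That is, for every $S\subseteq V$, the equations of $S$ have exactly one solution $v_S$, which is a measurable function of the disturbances and of $v_{V\setminus S}$. We write $P_S$ for its distribution, the result of holding $V\setminus S$ fixed by external action.

A simple model is *regular* if two further conditions hold:

1. Each variable ranges over a compact metric space with a reference probability measure of full support.
2. Each $P_S$ has a density $Q[S]$, with respect to the product measure, that is strictly positive and continuous in all of $v$.

Positive finite acyclic models are regular. In a regular model all conditional densities are defined at every point, so nonidentifiability cannot be blamed on unobserved values or null sets.

Every node counts as its own ancestor. A path whose endpoints are outside a set $K$ is *open given $K$* if every collider on it is an ancestor of $K$, and every arrow of the path that leaves a node of $K$ stays inside that node's strongly connected component. Two sets are *σ-separated* by $K$ if no open path joins them. In an acyclic graph this is $d$-separation.

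We use one published result about these models.

**Markov property** [Forré & Mooij 2017; Bongers et al. 2021, Theorem 6.3]. *In a simple model of $G$, sets that are σ-separated by $K$ are conditionally independent given $K$.*

## 3 A COMPLETE CALCULUS OF ACTIONS

### 3.1 PRELIMINARY NOTATION

Let $G[S]$ be the subgraph induced by $S$, and $An_S(B)$ the ancestors of $B$ in it. A hat marks an action, so $P(y|\hat x,w)=P_{V\setminus X}(y|w)$. An *experiment* is a set $A\subseteq V$ for which the function $Q[A]$ is known. Passive observation is the case $A=V$.

**Districts.** A *bond* of $S$ is a bidirected edge of $G[S]$, or an arrow that lies on a directed cycle of $G[S]$. The connected components of $S$ under its bonds are its *districts*. These are the consolidated districts of Forré & Mooij [2019]. Each directed cycle lies in one district, so a district is connected by its own bonds.

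**Relevant nodes.** For disjoint $B,K\subseteq S$, the undirected *link graph* $L_S(B|K)$ has node set $D=An_S(B\cup K)$. Its edges are the bonds of $D$ and the arrows of $G[D]$ whose tails are outside $K$. Let $R_S(B|K)$ be the union of its components that meet $B$. This set is a union of districts of $D$, and these are also its own districts.

**Hulls.** Let $C$ be nonempty and connected by its own bonds. A set $T\supseteq C$ *encloses* $C$ if $T$ is connected by its own bonds and $An_T(C)=T$. A union of enclosing sets is enclosing. Hence every $A\supseteq C$ contains a largest one, which we denote by $H(C,A)$. In acyclic graphs this is the hedge hull of Akbari et al. [2022].

### 3.2 INFERENCE RULES

Let $X,Y,Z,W$ be disjoint, with $Y$ nonempty. Let $G'$ be $G[V\setminus X]$ together with a new node $F$ that has an arrow into each member of $Z$.

**Theorem 3.1** [Forré & Mooij 2019]. *The following hold in every regular model of $G$, with separation evaluated in $G'$.*

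**Rule 1** $\quad P(y|\hat x,z,w)=P(y|\hat x,w)\quad$ *if $W$ σ-separates $Y$ from $Z$.*

**Rule 2** $\quad P(y|\hat x,\hat z,w)=P(y|\hat x,z,w)\quad$ *if $Z\cup W$ σ-separates $Y$ from $F$.*

**Rule 3** $\quad P(y|\hat x,\hat z,w)=P(y|\hat x,w)\quad$ *if $W$ σ-separates $Y$ from $F$.*

For acyclic $G$ these are Pearl's rules, written with an intervention node.

The pointwise form stated here follows from the Markov property. For Rule 1, apply it to the model with $X$ held fixed. For Rules 2 and 3, let $F$ be idle with probability $1/2$, and otherwise let it set $Z$ to a value drawn from the reference measure. The augmented model is simple, so the Markov property gives the equalities almost everywhere. Positivity and continuity give them everywhere.

A quantity is *identifiable* from a family $\mathcal A$ of experiments if any two regular models of $G$, on the same spaces, that agree on $Q[A]$ for all $A\in\mathcal A$ also agree on that quantity. It is *derivable* if Rules 1–3, marginalization, conditioning and the chain rule reduce it to an expression in these $Q[A]$.

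**Theorem 3.2 (Completeness).** *For every graph $G$ and every family $\mathcal A$ of experiments, the following are equivalent.*

(a) *$P(y|\hat x,w)$ is identifiable from $\mathcal A$.*

(b) *$P(y|\hat x,w)$ is derivable from $\mathcal A$.*

(c) *For every district $C$ of $R_{V\setminus X}(Y|W)$, some $A\in\mathcal A$ satisfies $C\subseteq A$ and $H(C,A)=C$.*

*Condition (c) can be tested in polynomial time. When it fails, there are two regular models that agree on all the experiments and give different distributions $P(\cdot|\hat x,w)$ at every $x$ and $w$.*

**Theorem 3.3 (Necessity of the conditions).** *Every graph $G$ has a regular model in which each instance of Rules 1–3 holds for all values of its variables if and only if its separation condition holds. In particular, the conditional independencies of this model are exactly the σ-separations of $G$.*

We give examples first and prove the theorems in Sections 3.4–3.6.

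### 3.3 EXAMPLE

**Task-1, a loop in the mediator.** Let $G$ consist of $X\to Z_1\rightleftarrows Z_2\to Y$ and $X\leftrightarrow Y$, with passive data only. The districts relevant to $P(y|\hat x)$ are $Z=\{Z_1,Z_2\}$ and $\{Y\}$. Each is its own hull in $V$, and the derivation below gives the front-door formula

$$P(y|\hat x)=\int P(z|x)\int P(y|x',z)P(x')\,dx'\,dz .$$

**Task-2, feedback from the outcome.** Add the arrow $Y\to Z_2$. Now $\{Z_1,Z_2,Y\}$ is one district, and $V$ encloses it. By Theorem 3.2, no method determines $P(y|\hat x)$ from passive data.

**Task-3, opening two loops separately.** Let $G$ consist of $X_1\rightleftarrows Y_1$, $X_2\rightleftarrows Y_2$ and $Y_1\to Y_2$. One experiment controls $X_1$ and another controls $X_2$. The first passes the test for $\{Y_1\}$ and the second passes it for $\{Y_2\}$, giving

$$P(y_1,y_2|\hat x_1,\hat x_2)=P(y_1|\hat x_1)\,P(y_2|\hat x_2,x_1,y_1).$$

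Neither experiment can be omitted, even if passive data are added. For the conditional effect $P(y_2|\hat x_1,\hat x_2,y_1)$ only $\{Y_2\}$ is relevant, and the second experiment suffices.

### 3.4 DERIVING THE IDENTIFIABLE EFFECTS

Theorem 3.1 gives (b)⇒(a). We now prove (c)⇒(b). The decomposition is that of Tian & Pearl [2002] and Forré & Mooij [2019], and we check that each step is an application of the rules.

**Lemma 3.4.** *Let $B,K\subseteq S$ be disjoint. A path in $G[S]$ that joins two nodes of $B$ and is open given $K$ lies in one component of $L_S(B|K)$. The same holds for an open path from an added intervention node $F$ to $B$, once $F$ is removed from the path.*

*Proof.* Starting at an interior noncollider and following arrows along the path, we reach a collider or an endpoint other than $F$. Thus all nodes except $F$ lie in $D=An_S(B\cup K)$.

Bidirected edges and arrows with tails outside $K$ are links. An arrow of the path with its tail in $K$ lies on a directed cycle, because the path is open. All nodes of that cycle are in $D$, so the arrow is a bond of $D$. ∎

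**Lemma 3.5.** *If $R_S(B|K)\subseteq R\subseteq S$, then Rules 2 and 3 yield*

$$P_S(v_B|v_K)=P_R(v_B|v_{K\cap R}). \tag{2}$$

*Proof.* By Lemma 3.4, an intervention node with no child in $R_S(B|K)$ is σ-separated from $B$ by $K$. Rule 2 therefore turns the observations on $K\setminus R$ into actions. This replaces $S$ by $S'=S\setminus(K\setminus R)$.

Every node and link of $L_{S'}(B|K\cap R)$ belongs to $L_S(B|K)$. Hence $R_{S'}(B|K\cap R)\subseteq R$, and Rule 3 adds the actions on $S'\setminus R$. ∎

We use Eq. (2) three times.

*Ancestral sets.* If $An_S(B)=B$, take $K=\emptyset$ and $R=B$. This shows that $Q[B]$ is a marginal of $Q[S]$.

*Districts.* List the strongly connected components $B_1,\dots,B_m$ of $G[S]$ in topological order, and let $C$ be the district containing $B_k$. The graph $L_S(B_k|B_{<k})$ has node set $B_{\le k}$. Within this set, arrows from $B_k$ stay in $B_k$, so $R_S(B_k|B_{<k})\subseteq C$. Eq. (2) with $R=C$, followed by the chain rule, gives

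$$Q[C]=\prod_{k:\,B_k\subseteq C}P_S(v_{B_k}|v_{B_{<k}}),\qquad Q[S]=\prod_{C\text{ district of }S}Q[C]. \tag{3}$$

*The query.* With $R=R_{V\setminus X}(Y|W)$, Eq. (2) expresses $P(y|\hat x,w)$ as a conditional density of $Q[R]$. By Eq. (3), it remains to derive $Q[C]$ for each district $C$ of $R$.

Given $A\supseteq C$, start with $T=A$. Alternately replace $T$ by $An_T(C)$ and by the district of $T$ containing $C$. At each step $Q[T]$ remains derivable, and $T$ still contains every subset of $A$ that encloses $C$. When neither operation changes $T$, it encloses $C$, so $T=H(C,A)$. Under (c), some $A$ therefore yields $Q[C]$. This proves (c)⇒(b).

Each hull takes at most $|V|$ rounds of linear-time graph search, so the test is polynomial.

### 3.5 A LOOP AS A HIDDEN COMMON CAUSE

In the models below, the value of a node is a finite list of coordinates. Each coordinate is a sign in $\{-1,1\}$ or a point of the circle $\mathbb R/\mathbb Z$. All reference measures are uniform. A *hidden sign* is computed inside a node's mechanism but is not part of its value.

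**Lemma 3.6.** *Let $i$ and $j$ be joined by a bond of $T$. Using fresh disturbances and respecting $G$, we can add circle coordinates to nodes of $T$ and define hidden signs $c_i$ at $i$ and $c_j$ at $j$, so that the following hold for every $S$ and all values outside $S$.*

1. *The new equations in $S$ have a unique solution, and it is measurable.*
2. *The new coordinates in $S$ are jointly uniform and independent of the hidden signs in $S$.*
3. *Each hidden sign in $S$ has mean zero. If $T\subseteq S$, then $E[c_ic_j]=1/4$.*

*Proof.* For a bidirected edge, take a pair of signs with these moments as a shared disturbance. No coordinates are needed.

Otherwise $i$ and $j$ lie on a simple directed cycle $\gamma$ in $G[T]$. Write $l^-$ for the predecessor of $l$ on $\gamma$. Let $\varphi(z)$ be the distance from $z$ to $0$ on the circle. Its slope $\varphi'$ is taken to be $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$.

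Give each $l\in\gamma$ a private uniform disturbance $e_l$ on the circle, and give $i,j$ private fair signs $b_i,b_j$. Define, modulo 1,

$$z_l=\begin{cases}e_l+\tfrac12 b_l\,\varphi(z_{l^-})& l\in\{i,j\},\\ e_l+z_{l^-}&\text{otherwise.}\end{cases} \tag{4}$$

The hidden signs are

$$c_i=b_i\varphi'(z_{i^-}),\qquad c_j=-b_j\varphi'(z_{j^-}).$$

If $\gamma\not\subseteq S$, the equations can be solved recursively. Given everything computed earlier, each $z_l$ is uniform, and its hidden sign, if it has one, is an independent fair sign. All three claims follow.

Suppose $\gamma\subseteq S$. Composing the equations around $\gamma$ gives a map of the circle to itself with Lipschitz constant at most $1/4$. Thus there is exactly one solution for each $(e,b)$, and it is continuous in $e$.

For fixed $b$, the map $z\mapsto e$ defined by Eq. (4) is therefore a bijection of the torus. It is piecewise affine. Its Jacobian determinant is one minus the product of the slopes around the cycle:

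$$1-\tfrac14\, b_ib_j\,\varphi'(z_{i^-})\varphi'(z_{j^-})=1+\tfrac14c_ic_j .$$

By change of variables, this is the density of $(z,b)$. For each $z$, the map $b\mapsto c$ permutes the four pairs of signs. So $(z,c)$ has density $1+\frac14c_ic_j$, which does not involve $z$. Claims 2 and 3 follow. ∎

We call this construction a *coupling* across the bond. Different couplings use separate coordinates and disturbances. They are therefore independent even when their cycles overlap.

Suppose each edge of a tree on a node set $N$ carries a pair of signs of mean zero, one at each end, and the pairs are independent. Let $h_i$ be the product of the signs at $i$. Then

$$E\prod_{i\in M}h_i=0\qquad\text{whenever }\emptyset\ne M\subsetneq N, \tag{5}$$

because some edge has exactly one end in $M$. For $M=N$, the expectation is the product of the edge correlations.

### 3.6 CONSTRUCTING THE COUNTEREXAMPLES

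We combine couplings with parity constructions of the kind used by Shpitser & Pearl [2006a]. A *sign with mean $m$* is a coordinate $t$, generated from a fresh private disturbance, with conditional density $1+mt$.

**Carrying a parity to the outcome.** Let $N$ be a component of a link graph $L_S(B|K)$, and choose a spanning tree $\tau$ of it.

- On each edge of $\tau$ that is a bond, place a coupling. The bond is also a bond of $N$, so the coupling can be placed inside $N$.
- Every other edge is an arrow $i\to j$ with $i\notin K$. Give $i$ a new fair sign coordinate, and use it as the sign at both ends.

Call all of these the *$\tau$-signs*. None is a coordinate of a node in $K$. Let $h_i$ be the product of the $\tau$-signs at $i$.

For $k\in N\setminus(B\cup K)$, let $n(k)$ be the next node on a shortest directed path in $G[S]$ from $k$ to $B\cup K$. The arrow $k\to n(k)$ is a link, so $n(k)\in N$. Each $i\in N$ will have a sign coordinate $t_i$. Put

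$$\beta_i=h_i\prod_{k:\,n(k)=i}t_k .$$

Node $i$ can compute $\beta_i$. Averaging over the $\tau$-signs with the $t_i$ fixed, Eq. (5) gives

$$E_\tau\prod_{i\in M}t_i\beta_i=\begin{cases}0&\emptyset\neq M\subsetneq N,\\[2pt] \kappa\prod_{i\in N\cap(B\cup K)}t_i& M=N,\end{cases} \tag{6}$$

where $\kappa>0$, provided no node of $M$ is acted upon. In the second case, each $t_k$ with $k\notin B\cup K$ occurs twice and cancels.

**Proof of (a)⇒(c) in Theorem 3.2.** Suppose the district $C$ violates (c). Let $\mathcal A_C$ be the set of experiments containing $C$. For $A\in\mathcal A_C$, put $T_A=H(C,A)$, so that $T_A\supsetneq C$.

Each $T_A$ meets $X$. Otherwise $T_A$ would lie in $An_{V\setminus X}(Y\cup W)$ and, being connected by bonds, would lie in the district $C$.

*Step 1: the models.* Let $N$ be the component of $L_{V\setminus X}(Y|W)$ containing $C$. It meets $Y$. Define $\tau$ and $\beta_i$ on $N$ as above.

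For each subfamily $J\subseteq\mathcal A_C$, including the empty one, the set

$$T_J=C\cup\bigcup_{A\in J}T_A$$

encloses $C$. Choose a spanning tree $\tau_J$ of its bonds, and place a fresh coupling inside $T_J$ on each edge. Let $h_i^J$ be the product of the resulting hidden signs at $i$.

For $k\in T_J\setminus C$, let $n_J(k)$ be the next node on a shortest directed path to $C$ in $G[T_J]$, and give $k$ a sign coordinate $s_k^J$. For $i\in T_J$, put

$$\alpha_i^J=h_i^J\prod_{k:\,n_J(k)=i}s_k^J .$$

Generate the sign coordinates as follows.

| Coordinate | Nodes | Mean |
|---|---|---|
| $s_i^J$ | $i\in T_J\setminus C$ | $\alpha_i^J/2$ |
| $t_i$ | $i\in N\setminus C$ | $\beta_i/2$ |
| $t_i$ | $i\in C$ | $\beta_i\sum_J\lambda_{iJ}\,\alpha_i^J$ |

Choose the constants so that $\sum_J|\lambda_{iJ}|\le\frac12$ for each $i$, and

$$4^{-(|T_J|-1)}\;2^{-|T_J\setminus C|}\prod_{i\in C}\lambda_{iJ}=(-1)^{|J|}\,\theta\qquad\text{for each }J. \tag{7}$$

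This is possible for every sufficiently small $\theta\ge0$. Call the resulting model $M_\theta$.

*Step 2: regularity.* Every mechanism respects $G$. Fix $S$ and the values outside it. The circle coordinates and hidden signs are determined uniquely by Lemma 3.6, and the fair sign coordinates depend only on private disturbances. Next, the $s^J_i$ are determined in order of decreasing distance to $C$ in $G[T_J]$. Finally, the $t_i$ are determined in order of decreasing distance to $Y\cup W$ in $G[V\setminus X]$. So $M_\theta$ is simple.

By claim 2 of Lemma 3.6, $Q[S]$ is the average, over the hidden signs, of the product of the conditional densities of the sign coordinates in $S$. Each factor lies in $[\frac12,\frac32]$, and the average does not depend on any circle coordinate. So $M_\theta$ is regular.

*Step 3: all interventional densities.* Expand the product of the factors for the $s_i^J$ in $S$ and for the $t_i$ with $i\in C\cap S$. Average it over the couplings on the trees $\tau_J$.

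A term of the expansion selects, for each $J$, the subset of $T_J\cap S$ whose nodes contribute $\alpha_i^J$. By Eq. (5), the term vanishes unless each of these subsets is empty or all of $T_J$. Every $T_J$ contains $C$, and a node of $C$ contributes for at most one $J$. Hence the surviving terms are the constant $1$ and one term for each $J$ with $T_J\subseteq S$.

In the term for $J$, every $s_k^J$ occurs twice, once at $k$ and once at $n_J(k)$. By Eq. (7), this term equals $(-1)^{|J|}\theta\prod_{i\in C}t_i\beta_i$. The coefficients sum to

$$\eta(S)=\sum_{J:\,T_J\subseteq S}(-1)^{|J|}=\mathbf 1[C\subseteq S]\prod_{A\in\mathcal A_C}\bigl(1-\mathbf 1[T_A\subseteq S]\bigr).$$

Therefore

$$Q[S]=E\left[\Bigl(1+\theta\,\eta(S)\prod_{i\in C}t_i\beta_i\Bigr)\prod_{i\in (N\setminus C)\cap S}\Bigl(1+\tfrac12t_i\beta_i\Bigr)\right], \tag{8}$$

where the remaining expectation is over the hidden $\tau$-signs, and the term in $\theta$ is absent when $\eta(S)=0$.

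*Step 4: the experiments agree.* Let $A\in\mathcal A$. Either $C\not\subseteq A$, or $A\in\mathcal A_C$ and $T_A\subseteq A$. In both cases $\eta(A)=0$, so $Q[A]$ does not depend on $\theta$.

*Step 5: the effects differ.* The set $C$ avoids $X$ and every $T_A$ meets $X$, so $\eta(V\setminus X)=1$. In Eq. (8) with $S=V\setminus X$, average also over the $\tau$-signs that are coordinates. None of them belongs to $W$. By Eq. (6), the remaining coordinates have density

$$1+\theta\kappa'\prod_{i\in N\cap(Y\cup W)}t_i,\qquad \kappa'=2^{-|N\setminus C|}\kappa>0 .$$

Since $N$ meets $Y$, the marginal of $W$ is uniform, and

$$E\Bigl[\prod_{i\in N\cap Y}t_i\;\Big|\;\hat x,w\Bigr]=\theta\kappa'\prod_{i\in N\cap W}t_i .$$

At every $x$ and $w$, this is zero in $M_0$ and nonzero in $M_\theta$ for $\theta>0$. Thus (a) fails, and Theorem 3.2 is proved. ∎

**Proof of Theorem 3.3.** Consider an instance of a rule whose condition fails, and put $S=V\setminus X$. For Rules 1, 2 and 3 respectively, take

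$$(B,K)=(Y\cup Z,\,W),\qquad (Y,\,Z\cup W),\qquad (Y,\,W).$$

For Rule 1, an open path from $Y$ stopped at its first node in $Z$ avoids $F$. In each case, then, Lemma 3.4 gives a component $N$ of $L_S(B|K)$ that meets both $Y$ and $Z$.

Build $\tau$ on $N$, and let every $t_i$ have mean $\beta_i/2$. This model is regular, as in Step 2. Write $t_Y$ and $t_Z$ for the products of the $t_i$ over $N\cap Y$ and $N\cap Z$. Under $do(x)$, averaging out the $\tau$-signs leaves the density

$$1+\kappa''\prod_{i\in N\cap(B\cup K)}t_i,\qquad\kappa''=2^{-|N|}\kappa .$$

For Rule 1, both $t_Y$ and $t_Z$ have conditional mean zero given $W$, while their product has conditional mean $\pm\kappa''$. The equality fails.

For Rules 2 and 3, $t_Y$ has conditional mean $\pm\kappa''$ given $K$. Now also set $Z$ by external action to a uniformly random value. If the equality held, the conditional distribution of $Y$ given $K$ would be unchanged. But the factors of $N\cap Z$ have been removed, and the $\tau$-signs that are coordinates remain fair. By Eq. (6), only the constant term survives averaging. The conditional mean of $t_Y$ is now zero, so the equality fails.

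There are finitely many instances. As in Geiger & Pearl [1990], run all their counterexamples independently in separate coordinates. The product model is regular, and its conditional densities are products of those of its factors. Marginalizing the other coordinates of $Y$ shows that an equality that fails in one factor fails in the product. The instances whose conditions hold are valid by Theorem 3.1. ∎

### 3.7 DISCUSSION

The counterexamples remain counterexamples in any larger class of models. Completeness therefore holds for every class that contains the regular models and in which the derivations are sound. Since the effects differ at every $x$ and $w$, conventions about null sets play no part.

If continuity is not required, vector values are unnecessary. Add an unused circle coordinate to each node. Its value space is then Borel isomorphic to $[0,1]$ by a map carrying the reference measure to Lebesgue measure [Kechris 1995, Theorem 17.41]. This gives counterexamples with scalar variables whose interventional densities are all bounded above and away from zero.

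The theorems do leave the value spaces and functional forms unspecified, and restricting them changes the problem. Finite simple models obey $d$-separation [Bongers et al. 2021, Theorem 6.3]. On a directed four-cycle, two opposite nodes are $d$-separated but not σ-separated by the other two. So Theorem 3.3 cannot be obtained with finite variables alone.

### 3.8 EXPERIMENTS IN OTHER POPULATIONS

The same proof extends the transportability criterion of Lee et al. [2020] to feedback. A *source* $(A,\Delta)$ supplies $Q[A]$ from a regular model of $G$ that may differ from the target model in the functions $f_i$ with $i\in\Delta$.

**Corollary 3.7.** *The target effect $P(y|\hat x,w)$ is identifiable from a family of sources if and only if every district $C$ of $R_{V\setminus X}(Y|W)$ has a source with $C\subseteq A\setminus\Delta$ and $H(C,A)=C$.*

*Proof.* The density $Q[C]$ is determined by the equations of $C$, so it is the same in the source and the target when $C\cap\Delta=\emptyset$. Sufficiency then follows from Section 3.4.

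For necessity, take a district $C$ with no such source. Build the targets $M_\theta$, forming $\mathcal A_C$ from the sources with $C\subseteq A\setminus\Delta$. For a source with $C\cap\Delta=\emptyset$, use $M_\theta$ itself. Then $\eta(A)=0$. For any other source, choose $r\in C\cap\Delta$ and set all $\lambda_{rJ}$ to zero. This removes the term in $\theta$ from Eq. (8). No source's data depend on $\theta$, whereas the target effect does. ∎

## 4 CONCLUSIONS

Acyclicity is not needed for the completeness of the calculus of actions. For any graph and any family of fully recorded experiments, a polynomial-time test leads either to a derivation of the desired effect or to two positive models that the experiments cannot distinguish.

The proof also explains why loops must be treated like hidden common causes. An intact loop can correlate quantities internal to its mechanisms without revealing them in the values it transmits. Identifying more effects than the calculus does therefore requires further experiments or further assumptions about the model.

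## References

Akbari, S., Etesami, J., & Kiyavash, N. (2022). Minimum cost intervention design for causal effect identification. *ICML*.

Bongers, S., Forré, P., Peters, J., & Mooij, J. M. (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49.

Ferreira, S., & Assaad, C. K. (2025). Identifying macro causal effects in C-DMGs over DMGs. Preprint.

Forré, P., & Mooij, J. M. (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

Forré, P., & Mooij, J. M. (2019). Causal calculus in the presence of cycles, latent confounders and selection bias. *UAI*.

Geiger, D., & Pearl, J. (1990). On the logic of causal models. *Uncertainty in Artificial Intelligence 4*.

Huang, Y., & Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

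Kivva, Y., Mokhtarian, E., Etesami, J., & Kiyavash, N. (2022). Revisiting the general identifiability problem. *UAI*.

Kivva, Y., Etesami, J., & Kiyavash, N. (2023). On identifiability of conditional causal effects. *UAI*.

Kivva, Y., Novik, A., & Kiyavash, N. (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

Lee, S., Correa, J. D., & Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. *UAI*.

Lee, S., Correa, J. D., & Bareinboim, E. (2020). General transportability: synthesizing observations and experiments from heterogeneous domains. *AAAI*.

Pearl, J. (1994). A probabilistic calculus of actions. *UAI*.

Shpitser, I., & Pearl, J. (2006a). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Shpitser, I., & Pearl, J. (2006b). Identification of conditional interventional distributions. *UAI*.

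Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI*.

Tian, J., & Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
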